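# Split Equality Problems for Left and Right Quasi-Bregman Nonexpansive Mappings: Solvability and Weak Continuity of the Gradient

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether any deterministic method can solve the split equality problem for equilibrium problems and quasi-Bregman nonexpansive mappings when both orders of the Bregman distance occur. The two Bregman functions are assumed to have bijective gradients which, together with their inverses, are uniformly continuous on bounded sets. For non-quadratic functions on separable reflexive spaces of dimension at least two, a convergent method using evaluations of arbitrary positive tolerance exists if and only if both gradients are piecewise weakly continuous. In arbitrary reflexive spaces, an approximate solution can be found with a bounded number of evaluations, given a bound on the norm of a solution, if and only if the ultrapowers of both gradients are weakly sequentially continuous. In $L_p[0,1]$, $p\ne2$, no such pair of functions admits a method that converges on all these problems, even weakly and with exact evaluations. In $\ell_p$, $p\neq 2$, with the function $\|\cdot\|^r/r$, a convergent method exists exactly when $r=p$.

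2020 *Mathematics Subject Classification.* 47H10, 47H04, 47J25, 46B08, 90C60.

*Key words and phrases.* Split equality problem; right quasi-Bregman nonexpansive mapping; generalized mixed equilibrium problem; weakly continuous duality mapping; oracle complexity.

## 1. INTRODUCTION

The split equality problem of Moudafi [15] asks for points $x$ and $y$, lying in prescribed subsets of two spaces, whose images under two linear operators agree. Nnakwe [17] and Zegeye et al. [20] studied the version in which these subsets are described by equilibrium problems and fixed point problems in Banach spaces. The aim in [20] was to reach spaces that are not 2-uniformly convex and uniformly smooth. How far one can go turns out to depend on the order of the arguments in the Bregman distance.

We first fix the terminology. Let $X$ be a reflexive real Banach space.

**Definition 1.1.** A convex Fréchet differentiable function $f:X\to\mathbb R$ is *admissible* if $\nabla f:X\to X^*$ is a bijection and both $\nabla f$ and its inverse are uniformly continuous on bounded sets. It is *quadratic* if $\nabla f$ is affine.

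The conjugate of an admissible function is admissible, and $\nabla f^*=(\nabla f)^{-1}$. The functions used in [20] are admissible. So is $\|\cdot\|^r/r$, $1<r<\infty$, on every uniformly convex and uniformly smooth space. The Bregman distance is
$$D_f(u,x)=f(u)-f(x)-\langle u-x,\nabla f(x)\rangle=D_{f^*}(\nabla f(x),\nabla f(u)).$$

**Definition 1.2.** Let $T$ map $C\subset X$ to the nonempty subsets of $X$, and let $F(T)=\{p:p\in Tp\}\ne\emptyset$. Then $T$ is

(a) *left* quasi-Bregman nonexpansive if $D_f(p,w)\le D_f(p,x)$ for all $x\in C$, $w\in Tx$, $p\in F(T)$;

(b) *right* quasi-Bregman nonexpansive if $D_f(w,p)\le D_f(x,p)$ for all such $x,w,p$;

(c) *closed* if $x_n\to x$ and $\operatorname{dist}(x_n,Tx_n)\to0$ imply $x\in F(T)$.

We speak briefly of left and right mappings. The inequality in (a) is affine in $p$. The one in (b) is affine in $\nabla f(p)$, because
$$D_f(w,p)-D_f(x,p)=f(w)-f(x)-\langle w-x,\nabla f(p)\rangle. \tag{1.1}$$

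Each class has its own convergence theory. For left mappings, see Bauschke and Combettes [3], Bauschke et al. [2] and, for split equality problems, Zegeye [19]. Resolvents of equilibrium problems are left mappings. For right mappings, see Ibaraki and Takahashi [8] when $f=\|\cdot\|^2$, and Martín-Márquez et al. [13] in general.

The two geometries meet in Amari's em algorithm [1], which alternates between a set that is flat in $x$ and a set that is flat in $\nabla f(x)$. Bauschke et al. [4] proved convergence of alternating left and right steps for convex data and a jointly convex $D_f$. We know of no general solvability criterion for problems that contain both classes.

Let $S:E_1\to E$ and $K:E_2\to E$ be bounded linear operators. Let $T_i$ and $G_i$ be left or right mappings on $C\subset E_1$ and $D\subset E_2$, with respect to $f$ and $g$. Our problem is to find a point of
$$\Omega=\Big\{(x,y): x\in\bigcap_{i=1}^N F(T_i),\ y\in\bigcap_{i=1}^N F(G_i),\ Sx=Ky\Big\}. \tag{1.2}$$

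The problem of [20], as printed, is of this mixed kind. Definition 1.2(c) there, with the assumption $Tp=\{p\}$, gives the right inequality, while the equilibrium constraints are left. The convergence proof, at (3.9) of [20], uses the left inequality instead. If every mapping is left, the problem is convex and our negative results do not concern it. Section 5 shows that the two readings really differ. This leads to the following form of Question 1 of [20].

**Question 1.** *For which spaces and Bregman functions does some method converge to a solution of every consistent problem (1.2)? For which of them is there a bound on the number of steps?*

In this paper we answer both parts for deterministic methods and admissible functions. Weak sequential continuity of $\nabla f$ is familiar as a restrictive sufficient condition in convergence proofs. Here two variants of it are necessary and sufficient.

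- **Convergence (Theorem 3.1).** Let $E_1,E_2$ be separable and of dimension at least two, and let neither $f$ nor $g$ be quadratic. A convergent method using evaluations of positive tolerance exists if and only if each space is a countable union of weakly compact sets on which the gradient is weakly continuous. If one gradient is weakly sequentially continuous on no ball, exact evaluations do not help.
- **Complexity (Theorem 3.2).** The number of evaluations needed for an approximate solution is bounded in terms of $N$, the accuracy and the norm of a solution if and only if the ultrapowers of both gradients are weakly sequentially continuous.

Section 4 applies these criteria. For $p\neq 2$, the space $L_p[0,1]$ fails both, whatever the admissible function. The space $\ell_p$ with $\|\cdot\|^p/p$ passes the first and fails the second. Some spaces with no equivalent 2-uniformly convex norm pass both.

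## 2. PRELIMINARIES

In this section $f$ is admissible on $X$. Weak continuity of a gradient always refers to the weak topologies of both $X$ and $X^*$.

**Lemma 2.1.** *For all $\rho,\delta>0$ there is $c>0$ such that*
$$D_f(u,x)\ge c\|u-x\|\quad\text{whenever }\|x\|\le\rho,\ \|u-x\|\ge\delta. \tag{2.1}$$
*Suppose that one of the sequences $\{u_n\}$, $\{x_n\}$ is bounded. If $D_f(u_n,x_n)$ is bounded, then both are bounded. If $D_f(u_n,x_n)\to0$, then $\|u_n-x_n\|\to0$.*

*Proof.* Choose $t>0$ so that $y=\nabla f^*(\nabla f(x)+\eta)$ satisfies $\|y-x\|\le\delta/2$ whenever $\|x\|\le\rho$ and $\|\eta\|\le t$. Take $\eta$ of norm $t$ with $\langle u-x,\eta\rangle=t\|u-x\|$. The gradient inequalities at $y$ and at $x$ give
$$D_f(u,x)\ge\langle u-y,\eta\rangle\ge \tfrac t2\|u-x\|.$$
The other assertions follow from (2.1) for $f$ and for $f^*$. □

The Bregman projection $P^f_C$ onto a nonempty closed convex set satisfies $D_f(p,P_C^fx)+D_f(P_C^fx,x)\le D_f(p,x)$ for $p\in C$; see [5]. For a nonempty closed convex $Q\subset X^*$ put $\Pi_Q=\nabla f^*\circ P_Q^{f^*}\circ\nabla f$. This is a retraction onto $\nabla f^*(Q)$, and
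$$D_f(\Pi_Qx,p)+D_f(x,\Pi_Qx)\le D_f(x,p),\qquad p\in\nabla f^*(Q). \tag{2.2}$$

A generalized mixed equilibrium problem on a closed convex set $C$ asks for $z\in C$ with
$$H(z,u):=F(z,u)+\varphi(u)-\varphi(z)+\langle u-z,Bz\rangle\ge0\quad\text{for all }u\in C.$$
Here $F$ satisfies Condition A of [20], $\varphi$ is convex and lower semicontinuous, and $B$ is continuous and monotone. The resolvent with parameter $r>0$ sends $x$ to the unique $z\in C$ such that
$$rH(z,u)+\langle u-z,\nabla f(z)-\nabla f(x)\rangle\ge0\quad\text{for all }u\in C.$$
It is a left mapping whose fixed points are the solutions [6]. Adding the inequalities for $x$ and $x'$ gives $D_f(z',z)\le\|z-z'\|\,\|\nabla f(x)-\nabla f(x')\|$, so the resolvent is continuous by (2.1). Thus (1.2) includes equilibrium constraints. When $F=0$ and $B=0$, the resolvent minimizes $r\varphi+D_f(\cdot,x)$ over $C$.

The next argument is adapted from the low basis theorem of Jockusch and Soare [10].

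**Lemma 2.2.** *In a separable Banach space one can assign to each nonempty weakly compact set $A$ a point $\sigma(A)\in A$ so that $\sigma(A_n)\to\sigma(\bigcap_nA_n)$ in norm for every decreasing sequence of such sets.*

*Proof.* List as $B_1,B_2,\dots$ the closed balls with positive rational radii and centers in a countable dense set. Put $A^0=A$. Put $A^k=A^{k-1}\cap B_k$ if this set is nonempty, and $A^k=A^{k-1}$ otherwise. By compactness there is $p\in\bigcap_kA^k$. If $p\in B_k$, then $A^k\subset B_k$. Hence $p$ is unique, and we call it $\sigma(A)$.

Let $A_n$ decrease to $A$. Suppose that the first $k-1$ decisions for $A_n$ agree with those for $A$ when $n$ is large. Then $A_n^{k-1}\cap B_k$ eventually decreases to $A^{k-1}\cap B_k$, so by compactness the $k$th decisions eventually agree too. By induction, $\sigma(A)\in B_k$ implies $\sigma(A_n)\in B_k$ for all large $n$. □

**Lemma 2.3.** *If $\dim X\ge2$ and $f$ is not quadratic, there are linearly independent $y_0,y_1$ such that*
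$$[y_0,y_1]\cap\nabla f^*\big([\nabla f(y_0),\nabla f(y_1)]\big)=\{y_0,y_1\}.$$

*Proof.* Suppose that $\nabla f([a,b])\subset[\nabla f(a),\nabla f(b)]$ for all $a,b$. Then the homeomorphism $\nabla f$ maps lines onto lines, so it is affine by the fundamental theorem of affine geometry. Hence the inclusion fails for some pair. Failure is an open condition, so we may take $a,b$ linearly independent.

The points of $[a,b]$ that are mapped into $[\nabla f(a),\nabla f(b)]$ form a proper closed subset containing $a$ and $b$. Let $y_0,y_1$ be the ends of one of its complementary intervals. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. By (2.1), $f$ is bounded and uniformly convex on the unit ball. The ball therefore does not contain arbitrarily high $\delta$-trees, and $X$ is superreflexive [9]. Thus the ultrapower $X_{\mathcal U}$ is reflexive, with dual $(X^*)_{\mathcal U}$; see [7]. The function $f_{\mathcal U}((x^j))=\lim_{\mathcal U}f(x^j)$ is admissible on $X_{\mathcal U}$, and $\nabla f_{\mathcal U}((x^j))=(\nabla f(x^j))$.

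## 3. MAIN RESULTS

**Assumptions**

- (A1) $E_1,E_2$ are reflexive real Banach spaces, and $E\ne\{0\}$ is a real Banach space.
- (A2) $f$ and $g$ are admissible on $E_1$ and $E_2$. We put $Z=E_1\times E_2$ and $\psi(x,y)=f(x)+g(y)$.
- (A3) $C,D$ are closed and convex, and $S,K$ are bounded and linear. We put $\Delta=\{(x,y)\in C\times D:Sx=Ky\}$.
- (A4) Each $T_i$ and each $G_i$ is closed, and is left or right.
- (A5) $\Omega\ne\emptyset$.

The data in (A1)–(A2) are fixed. A *problem* is a choice of data satisfying (A3)–(A5). We call it *simple* if:

- $C=E_1$, $D=E_2$, $N=2$, and $S,K$ have rank at most one;
- $T_1,G_1$ are resolvents of equilibrium problems with $F=0$ and $B=0$;
- $T_2,G_2$ are single-valued right mappings, and $I-T_2$, $I-G_2$ are demiclosed at zero.

The lower bounds in this section use only simple problems.

A *method* is a deterministic rule that knows $f,g,C,D,S,K$ and which mappings are left or right. At each step it *calls* one mapping at a point of its choice, with a tolerance $\eta\ge0$ of its choice. It receives a point within $\eta$ of some element of the value, and it outputs a point of $Z$. Resolvents may be called with any parameter $r>0$. Memory and computation are unrestricted, and guarantees must hold for all legitimate answers. A method is *robust* if it uses only tolerances $\eta>0$.

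If $w$ is the answer to a call of $T_i$ at $x'$, its *cut* is the function
$$c(x,y)=\begin{cases}D_f(x,w)-D_f(x,x'),&T_i\text{ left},\\ D_f(w,x)-D_f(x',x),&T_i\text{ right}.\end{cases} \tag{3.1}$$
Cuts for $G_i$ are defined in the same way. Every cut is a continuous affine function of $(z,\nabla\psi(z))$. The cut of an exact answer is nonpositive on $\Omega$.

### 3.1. Convergent methods

We call $\nabla f$ *piecewise weakly continuous* if $E_1$ is a countable union of weakly compact sets on each of which $\nabla f$ is weakly continuous. Suppose that $Z$ is separable and that both gradients have this property. Then $\Delta=\bigcup_jW_j$, where each $W_j$ is weakly compact and $\nabla\psi|_{W_j}$ is weakly continuous.

**Algorithm 3.1**

**Initialization:** Put $j=n=1$ and $A=W_1$.

**Step 1:** While $A=\emptyset$, increase $j$ by one and put $A=W_j$.

**Step 2:** Output $z_n=(x_n,y_n)=\sigma(A)$. Call every $T_i$ at $x_n$ and every $G_i$ at $y_n$, with tolerance $1/n$.

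**Step 3:** For each answer $w$, with cut $c$, let $s$ be the supremum of $|c-c'|$ over $W_j$ and over the cuts $c'$ obtained by moving $w$ by at most $1/n$. Replace $A$ by $A\cap\{c\le s\}$.

Set $n:=n+1$ and go to Step 1.

**Lemma 3.1.** *If $E_1,E_2$ are separable and both gradients are piecewise weakly continuous, then Algorithm 3.1 converges strongly to a point of $\Omega$.*

*Proof.* Step 3 keeps $A$ weakly compact and removes no point of $\Omega$. Since $\Omega$ meets some $W_j$, the index $j$ is eventually constant. By Lemma 2.2, $z_n$ converges strongly to a point $z=(x,y)\in\Delta$ that lies in all the later sets $A$.

Fix $i$, and let $w_n$ and $s_n$ belong to the call of $T_i$ at $x_n$. By Definition 1.2 and Lemma 2.1, $\{w_n\}$ is bounded, so $s_n\to0$. If $T_i$ is left, then
$$D_f(x,w_n)\le D_f(x,x_n)+s_n\to0.$$
If it is right, the same holds with the arguments reversed. In either case $w_n\to x$. Hence $\operatorname{dist}(x_n,T_ix_n)\to0$ and $x\in F(T_i)$. The same argument applies to $G_i$. □

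For the converse, let $E_1$ be separable. Give $E_1\times E_1^*\times\mathbb R$ its weak topology. A triple $\tau=(x,\xi,t)$ is *genuine* if $\xi=\nabla f(x)$ and $t=f(x)$. It is *false* if $\xi\ne\nabla f(x)$. Let $\mathcal T_\rho$ be the closure of the genuine triples with $\|x\|\le\rho$. This is a compact metrizable space. On it, the function $e(\tau)=t-f(x)$ is nonnegative and upper semicontinuous.

**Lemma 3.2.** *If $\tau=(x,\xi,t)\in\mathcal T_\rho$ and $e(\tau)=0$, then $\tau$ is genuine. Moreover, for each $\delta>0$ it has a neighborhood in $\mathcal T_\rho$ on which $\|x'-x\|\le\delta$ and $\|\xi'-\nabla f(x)\|\le\delta$.*

*Proof.* The function $(x',\xi',t')\mapsto t'-f(x)-\langle x'-x,\nabla f(x)\rangle$ is continuous and vanishes at $\tau$. On genuine triples it equals $D_f(x',x)$. Consider the open set where it is less than a small positive number. By Lemma 2.1, the genuine triples in this set satisfy both estimates. They are dense in it, and closed balls are weakly closed. So the estimates hold on the whole set, and in particular at $\tau$. □

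**Lemma 3.3.** *Let $E_1$ be separable, and suppose that $\nabla f$ is not piecewise weakly continuous. Then there are nonempty compact sets $\mathcal X_0,\mathcal X_1$ in some $\mathcal T_\rho$, a functional $\ell\in E_1^*$, and numbers $\gamma_0\ne\gamma_1$ with the following properties.*

(i) *$\ell(x)=\gamma_i$ for every $(x,\xi,t)\in\mathcal X_i$.*

(ii) *Given nonempty relatively open sets $U_0\subset\mathcal X_0$, $U_1\subset\mathcal X_1$ and $i\in\{0,1\}$, there are $\tau_0=(x_0,\xi_0,t_0)\in U_0$ and $\tau_1=(x_1,\xi_1,t_1)\in U_1$ such that $\tau_i$ is genuine and $\nabla f(x_{1-i})\notin[\xi_0,\xi_1]$.*

*If $\nabla f$ is weakly sequentially continuous on no ball, we can also arrange the following.*

(iii) *Given in addition a countable set $\Theta\subset E_1$, the triples in* (ii) *can be chosen so that $[x_0,x_1]$ and $\nabla f^*([\xi_0,\xi_1])$ both miss $\Theta$.*

*Proof.* **Step 1.** We begin as in the proof of Hurewicz's theorem [12]. Call a subset of $\mathcal T_\rho$ *small* if countably many compact subsets without false triples cover it. A compact set without false triples projects onto a weakly compact subset of $E_1$. On that subset $\nabla f$ has a weakly compact graph, so it is weakly continuous. Hence, for some $\rho$, the set of genuine triples is not small.

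Remove from this set all its small relatively open subsets. By the Lindelöf property, the removed part is small. The remainder is therefore nonempty and has no nonempty small relatively open subset. Let $\mathcal Y$ be its closure. Genuine triples are dense in $\mathcal Y$. So are false ones, since otherwise some nonempty relatively open part of the remainder would have a closure without false triples.

**Step 2.** Let $\tau=(x,\xi,t)\in\mathcal Y$ be false. By the two density statements and the upper semicontinuity of $e$, there are false $\tau_m\in\mathcal Y$ with $\tau_m\to\tau$ and $e(\tau_m)\to0$. Then $x_m\rightharpoonup x$, and $f(x_m)\to t>f(x)$ by Lemma 3.2. No subsequence of $\{x_m\}$ converges in norm, so
$$\liminf_m\operatorname{dist}(x_m-x,V)>0\quad\text{for every finite-dimensional }V\subset E_1. \tag{3.2}$$

Choose two false triples of $\mathcal Y$ with different first components. Choose a functional $\ell_0$ taking different values $\gamma_0,\gamma_1$ on these components. We add descendants one at a time, in an order that makes every chosen triple a parent infinitely often.

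At step $n$, let $\tau$ be the parent, and let $V$ be the span of the first components chosen so far. By (3.2) and the Hahn–Banach theorem, there are a false $\tau'\in\mathcal Y$ within $1/n$ of $\tau$ and a functional $\ell_n$ such that
$$e(\tau')<1/n,\qquad \|\ell_n-\ell_{n-1}\|<2^{-n},\qquad \ell_n|_V=\ell_{n-1}|_V,\qquad \ell_n(x')=\ell_n(x).$$
Let $\ell=\lim\ell_n$, and let $\mathcal X_0,\mathcal X_1$ be the closures of the two families. Then (i) holds, and false triples are dense in each $\mathcal X_i$. The sets $\{e<1/n\}$ are open and dense in $\mathcal X_i$. By Baire's theorem and Lemma 3.2, genuine triples are dense as well.

We prove (ii) for $i=1$; the other case is symmetric. Choose a false $\tau_0\in U_0$. It suffices to find a genuine $\tau_1\in U_1$ with $\xi_1$ off the line through $\xi_0$ and $\nabla f(x_0)$. If there were none, a false triple of $U_1$ would be a limit of genuine triples whose second components lie on one line. These components would converge in norm. Continuity of $\nabla f^*$ would then show that the limit is not false.

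**Step 3.** Suppose that $\nabla f$ is weakly sequentially continuous on no ball. Then $E_1$ is infinite-dimensional, and we make a different choice of $\mathcal X_0,\mathcal X_1$.

Let $O_k$ consist of the points $x$ for which some weakly null sequence with $\|h_n\|\le1/k$ satisfies $\nabla f(x+h_n)\not\rightharpoonup\nabla f(x)$. This set is dense by hypothesis, and open by uniform continuity. Fix $\ell\ne0$ and a countable dense set $\Lambda_0\subset\ker\ell$. By Baire's theorem there are $u_0,u_1$ with $u_i+\Lambda_0\subset\bigcap_kO_k$ and with distinct values $\gamma_i=\ell(u_i)$. Let $\mathcal X_i$ be the closure of the genuine triples over $\{u_i+h:h\in\ker\ell,\ \|h\|<1\}$.

Again let $i=1$. Each of $U_0,U_1$ contains the closure of the genuine triples over some open ball of the corresponding hyperplane. In the ball for $U_0$ choose $x\in u_0+\Lambda_0$. Choose a weakly null sequence $\{h_n\}$, as small as needed, such that $\nabla f(x+h_n)$ has a weak limit different from $\nabla f(x)$. Subtracting a norm null sequence, we may assume $h_n\in\ker\ell$.

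Fix $0\ne v\in\ker\ell$. Let $\tau(s)=(x+sv,\xi(s),t(s))$ be the limit along $\mathcal U$ of the genuine triples over $x+sv+h_n$. For small $s$ this triple lies in $U_0$, and it is false by uniform continuity. By (2.1),
$$(s-s')\langle v,\xi(s)-\xi(s')\rangle>0\quad\text{for }s\ne s'.$$
So $\xi(\cdot)$ is injective, and we can choose $\tau_0=\tau(s)$ with $x_0\notin\Theta$ and $\xi_0\notin\nabla f(\Theta)$.

Now choose $x_1$ in the ball for $U_1$. We require that $x_1$ lie on no line joining $x_0$ to a point of $\Theta$. We also require that $\nabla f(x_1)$ lie on no line joining $\xi_0$ to a point of $\nabla f(\Theta\cup\{x_0\})$. This excludes a norm $\sigma$-compact set, which cannot cover the ball. The genuine triple over $x_1$ gives (ii) and (iii). □

Next we hide a segment in an equilibrium problem. Let $\{a_j\}$ be a dense sequence in the set of affine functions $\langle\cdot,\xi\rangle+t$ on $E_1$ with $\|\xi\|+|t|\le1$. For $J\subset\mathbb N$ put
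$$\varphi_J=\sup\big(\{0\}\cup\{2^{-j}a_j:j\in J\}\big),\qquad P_{J,r}x=\operatorname{argmin}\{r\varphi_J+D_f(\cdot,x)\}.$$
For a segment $L$, let $J(L)=\{j:a_j<0\text{ on }L\}$.

**Lemma 3.4.** *Let $J\subset J(L)$ with $J(L)\setminus J$ finite. Then $F(P_{J,r})=L$. Given $x$ and $r,\eta>0$, there is $m$ such that every $J'$ agreeing with $J$ on $[1,m]$ satisfies*
$$P_{J',r}x=P_{J,r}x\ \text{ if }x\notin L,\qquad \|P_{J',r}x-x\|\le\eta\ \text{ if }x\in L.$$

*Proof.* A point outside $L$ is strictly separated from $L$ by infinitely many $a_j$. Hence $\{\varphi_J=0\}=L$, which gives the first claim.

Near a point $z\in L$, the terms with $j\in J\cap[1,m]$ are negative. Thus $\varphi_{J'}$ is $2^{-m}$-Lipschitz near $z$. Taking $J'=J$ and letting $m$ grow shows that $\varphi_J$ has derivative zero at every point of $L$.

Let $x\in L$ and $z'=P_{J',r}x$. The local Lipschitz bound and convexity give $D_f(z',x)\le r2^{-m}\|z'-x\|$. By (2.1), $\|z'-x\|\le\eta$ when $m$ is large.

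Let $x\notin L$ and $z=P_{J,r}x$. If $z\in L$, the optimality condition gives $\nabla f(z)=\nabla f(x)$, which is impossible. So $\varphi_J(z)>0$. For large $m$ we then have $\varphi_{J'}=\varphi_J$ near $z$. By convexity, $z$ is also the minimizer for $J'$. □

**Theorem 3.1.** *Assume (A1)–(A2). Let $E_1,E_2$ be separable and of dimension at least two, and let neither $f$ nor $g$ be quadratic. The following are equivalent.*

(a) *$\nabla f$ and $\nabla g$ are piecewise weakly continuous.*

(b) *Some robust method converges strongly to a point of $\Omega$ on every problem.*

(c) *Some robust method converges weakly to a point of $\Omega$ on every simple problem.*

*If $\nabla f$ or $\nabla g$ is weakly sequentially continuous on no ball, then no method, even with exact calls, converges weakly to a point of $\Omega$ on every simple problem.*

*Proof.* Lemma 3.1 gives (a)⇒(b), and (b)⇒(c) is clear. We prove (c)⇒(a) and the last assertion together, using a resisting oracle in the sense of [16].

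By symmetry, suppose that $\nabla f$ is not piecewise weakly continuous. By Baire's theorem this includes the case in which it is weakly sequentially continuous on no ball, which we call the *exact case*. Suppose that a method converges weakly to a solution on every simple problem, and that it is robust unless we are in the exact case.

**Step 1: the fixed data.** Take $\mathcal X_i,\ell,\gamma_i$ from Lemma 3.3. Take $y_0,y_1$ from Lemma 2.3, applied to $g$. Put
$$G_1=P^g_{[y_0,y_1]},\qquad G_2=\Pi_{[\nabla g(y_0),\nabla g(y_1)]}.$$
Their common fixed points are $y_0$ and $y_1$. Since $G_2$ is a retraction onto a compact set, $I-G_2$ is demiclosed at zero. Choose $\ell'\in E_2^*$ with $\ell'(y_i)=\gamma_i$, and $0\ne b\in E$. Put $Sx=\ell(x)b$ and $Ky=\ell'(y)b$.

Let $\tau_i\in\mathcal X_i$. If $F(T_1)=[x_0,x_1]$ and $F(T_2)=\nabla f^*([\xi_0,\xi_1])$, then
$$\Omega=\{(x_i,y_i): i\in\{0,1\},\ \nabla f(x_i)\in[\xi_0,\xi_1]\}. \tag{3.3}$$

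Put $A=\nabla f^*([\xi_0,\xi_1])$, which is norm compact. Call $w$ *good for $x$* if
$$f(w)-f(x)<\langle w-x,\xi_i\rangle,\qquad i=0,1. \tag{3.4}$$
By (1.1), this means that $D_f(w,p)<D_f(x,p)$ for all $p\in A$. No point is good for an $x\in A$. For $x\notin A$, the good points form an open set. By (2.2) and convexity, this set contains the half-open segment $(x,\Pi_{[\xi_0,\xi_1]}x]$.

Fix a countable dense set $\Lambda\subset E_1$. Consider all finite runs in which $G_1,G_2$ are answered exactly, $T_2$ is answered in $\Lambda$, and each call $(x,r)$ of $T_1$ is answered by $P_{J,r}x$ for some finite $J$. There are only countably many such runs. Let $\Theta$ be the countable set of points of $E_1$ that the method calls during or immediately after one of them.

**Step 2: the stages.** Start with $U_i^1=\mathcal X_i$, $m_0=0$ and $J_0=\emptyset$. At stage $k\ge1$, let $i\equiv k\pmod2$. Choose $\tau_0^k\in U_0^k$ and $\tau_1^k\in U_1^k$ by Lemma 3.3(ii), and also by (iii) in the exact case. Put
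$$L_k=[x_0^k,x_1^k],\qquad A_k=\nabla f^*([\xi_0^k,\xi_1^k]),$$
$$J_k=\big(J_{k-1}\cap[1,m_{k-1}]\big)\cup\big(J(L_k)\setminus[1,m_{k-1}]\big).$$
Define $R_kx=x$ on $A_k$. For $x\notin A_k$ use the first rule that applies.

1. If an earlier call of $T_2$ at $x$ received an answer $w\ne x$, put $R_kx=w$.
2. If there were earlier calls of $T_2$ at $x$, all answered by $x$, let $R_kx$ be a good point within all their tolerances of $x$.
3. Otherwise let $R_kx\in\Lambda$ be a good point with $\operatorname{dist}(R_kx,A_k)\le\frac12\operatorname{dist}(x,A_k)$.

In the exact case, induction and Lemma 3.4 show that every call of $T_1$ or $T_2$ is made at a point of $\Theta$. Such a point is outside $L_k\cup A_k$, so rule 2 never occurs. For a robust method, the tolerances in rule 2 are positive.

Let $\mathcal P_k$ be the problem in which $T_1$ is the resolvent of $\varphi_{J_k}$ and $T_2=R_k$. The choices made below at the end of each stage ensure three things: $J_k\subset J(L_k)$, the values in rule 1 are still good, and all earlier answers are legitimate for $\mathcal P_k$.

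Thus $R_k$ is a right mapping with $F(R_k)=A_k$. Outside a finite set we have $\|x-R_kx\|\ge\frac12\operatorname{dist}(x,A_k)$. Since $A_k$ is compact, $I-R_k$ is demiclosed at zero. So $\mathcal P_k$ is simple, and by (3.3) its only solution is $(x_i^k,y_i)$.

Continue the run with exact answers from $\mathcal P_k$. By the assumed convergence, some new output $(x,y)$ satisfies
$$|\ell(x)-\gamma_i|<|\gamma_0-\gamma_1|/3. \tag{3.5}$$
End the stage there. Choose $m_k>m_{k-1}$ large enough for Lemma 3.4 to apply to every call of $T_1$ in this stage. For $s=0,1$, choose an open neighborhood $U_s^{k+1}$ of $\tau_s^k$ in $\mathcal X_s$, with closure in $U_s^k$, such that:

- $a_j(x)<0$ for all $(x,\xi,t)\in U_s^{k+1}$ and all $j\in J_k\cap[1,m_k]$;
- every answer $w\ne x$ given so far for $T_2$ satisfies (3.4) for all second components of $U_s^{k+1}$;
- for $s=i$, the first and the second components of $U_s^{k+1}$ form sets of norm diameter at most $1/k$.

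The first two requirements consist of finitely many weakly open conditions. The third can be met by Lemma 3.2, because $\tau_i^k$ is genuine.

**Step 3: the limit problem.** For $s=0,1$, the sequences $x_s^k$ and $\xi_s^k$ converge in norm to the components $x_s^\infty,\xi_s^\infty$ of a triple in $\bigcap_kU_s^k$. Every second triple $\tau_s^k$ is genuine, so $\xi_s^\infty=\nabla f(x_s^\infty)$. Define $L_\infty$ and $A_\infty$ from these limits. Then $L_k\to L_\infty$ and $A_k\to A_\infty$ in the Hausdorff metric of the norm.

Let $J_\infty$ agree with $J_k$ on $[1,m_k]$ for every $k$. Then $J_\infty\subset J(L_\infty)$. If $x\notin L_\infty$, there are $c>0$ and infinitely many $j$ with $a_j(x)>0$ and $a_j\le-c$ on $L_\infty$. For large $k$, all these $j$ belong to $J(L_k)$. So all but finitely many belong to $J_\infty$. Hence $\{\varphi_{J_\infty}=0\}=L_\infty$.

Define $R_\infty$ from $A_\infty$ and the whole run by the same three rules. Rule 2 involves only finitely many tolerances, since a point outside $A_\infty$ lies in only finitely many $A_k$. Then $R_\infty$ is a right mapping with fixed point set $A_\infty$.

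If $T_2$ was first called at $x$ during stage $k$, then $\|x-R_\infty x\|\ge\frac12\operatorname{dist}(x,A_k)$. Each stage is finite. So for every $\delta>0$,
$$\|x-R_\infty x\|\ge\tfrac12\operatorname{dist}(x,A_\infty)-\delta$$
for all but finitely many $x$. It follows that $x_n-R_\infty x_n\to0$ implies $\operatorname{dist}(x_n,A_\infty)\to0$. Thus $I-R_\infty$ is demiclosed at zero.

The problem given by $\varphi_{J_\infty}$ and $R_\infty$ has two solutions by (3.3), so it is a simple problem. Every answer in the run is legitimate for it. But (3.5) holds infinitely often for both values of $i$, so the outputs do not converge weakly. This is a contradiction. □

### 3.2. Methods with a bounded number of calls

An *$\varepsilon$-solution* is a point $(x,y)\in C\times D$ at which $\|Sx-Ky\|$, every $\operatorname{dist}(x,T_ix)$ and every $\operatorname{dist}(y,G_iy)$ are at most $\varepsilon$.

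A class of problems has *bounded complexity* if, for all $N$ and $\rho,\varepsilon>0$, there are $\nu<\infty$ and a method with the following property. On every problem of the class with this $N$ and with a solution of norm at most $\rho$, the method stops at an $\varepsilon$-solution after at most $\nu$ calls.

The following algorithm is a relaxed, nonconvex form of the shrinking projection method [18].

**Algorithm 3.2**

**Initialization:** Fix $z_0\in Z$ and $\varepsilon>0$, and put $n=1$.

**Step 1:** Put $\Omega_n=\{z\in\Delta:c_k(z)\le1/n\text{ for }1\le k<n\}$. Choose $z_n\in\Omega_n$ with
$$D_\psi(z_n,z_0)\le\inf_{z\in\Omega_n}D_\psi(z,z_0)+1/n.$$

**Step 2:** Call every mapping exactly at the corresponding component of $z_n$. Stop if every answer is within $\varepsilon$ of the point called.

**Step 3:** Let $c_n$ be the maximum of the $2N$ cuts.

Set $n:=n+1$ and go to Step 1.

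**Lemma 3.5.** *Let $x'\in E_1$, let $a\in E_1^*$ have norm one, and let $\delta,\kappa>0$. Let $Q_0$ be the closed ball of radius $\kappa$ about $\xi'=\nabla f(x')$, and suppose that $\nabla f^*(Q_0)$ lies within $\delta$ of $x'$. For every method that stops after at most $\nu$ calls, there are $v_0,\dots,v_\nu$ in the unit ball of $E_1$ with the following property. If*
$$\langle p-x',a\rangle\ge4\delta,\qquad|\langle v_k,\nabla f(p)-\xi'\rangle|\le\kappa\quad(0\le k\le\nu), \tag{3.6}$$
*then the method fails to output a $\delta$-solution on some simple problem that has $(p,0)$ as a solution.*

*Proof.* Let $S=0$, $K=0$ and $G_1=G_2=I$. Let $T_1$ be the Bregman projection onto $\{x:\langle x-x',a\rangle\ge4\delta\}$. Run the method, answering the calls of $T_2$ with $\Pi_{Q_0}$. List the points of these calls and the first component of the final output as $u_0,\dots,u_\nu$, with repetitions if necessary. Put $w_k=\Pi_{Q_0}u_k$. Let $v_k$ be the normalization of $w_k-u_k$, or $0$ if $w_k=u_k$.

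By (1.1) and (2.2),
$$f(w_k)-f(u_k)\le\langle w_k-u_k,\xi\rangle \tag{3.7}$$
for all $\xi\in Q_0$. Hence (3.7) holds at $\xi'$ with slack $\kappa\|w_k-u_k\|$. By (3.6), it holds at $\nabla f(p)$. It therefore holds on
$$Q=\operatorname{conv}\{\nabla f(p),\nabla f(w_0),\dots,\nabla f(w_\nu)\}.$$
Put $T_2u_k=w_k$, and $T_2=\Pi_Q$ elsewhere. If $u_k\in\nabla f^*(Q)$, then (3.7) forces $w_k=u_k$. So $T_2$ is a right mapping and a retraction onto the compact set $\nabla f^*(Q)$. The resulting problem is simple, has the solution $(p,0)$, and produces the same run.

Finally, if $\|u_k-w_k\|\le\delta$, then $\|u_k-x'\|\le2\delta$, and so $\|u_k-T_1u_k\|\ge2\delta$. □

**Theorem 3.2.** *Assume (A1)–(A2). The following are equivalent.*

(a) *$\nabla f_{\mathcal U}$ and $\nabla g_{\mathcal U}$ are weakly sequentially continuous.*

(b) *For all $N,\rho,\varepsilon$ and $z_0$, the number of steps of Algorithm 3.2 is uniformly bounded over the problems with a solution of norm at most $\rho$.*

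(c) *The class of all problems has bounded complexity.*

(d) *The class of simple problems has bounded complexity.*

*Proof.* The implications (b)⇒(c)⇒(d) are clear.

(a)⇒(b). Suppose that for each $j$ there is a problem, with a solution of norm at most $\rho$, on which the algorithm does not stop in the first $j$ steps. We mark its data with a superscript $j$.

Since $\Omega^j\subset\Omega_n^j$, Lemma 2.1 shows that the points $z_n^j$ and all the answers are uniformly bounded. It also gives $\delta>0$ with $c_n^j(z_n^j)\ge\delta$ for $n\le j$.

Let $z_n=(z_n^j)_j\in Z_{\mathcal U}$ and $c_n=\lim_{\mathcal U}c_n^j$. Each $c_n$ is a maximum of $2N$ affine functions of $(z,\nabla\psi_{\mathcal U}(z))$, with uniformly bounded coefficients. Thus the $c_n$ are equicontinuous in norm, and by (a) they are weakly sequentially continuous.

Along a subsequence, $z_n\rightharpoonup z$. The point $z$ lies in the closed convex set $(\Delta^j)_{\mathcal U}$, so it has representatives $z^j\in\Delta^j$. Since $c_k(z_n)\le1/n$ for $n>k$, we have $c_k(z)\le0$ for all $k$. Hence, for each fixed $n$, $z^j\in\Omega_n^j$ for $\mathcal U$-almost all $j$. Writing $D$ for $D_{\psi_{\mathcal U}}$, we get $D(z_n,z_0)\le D(z,z_0)+1/n$. The three-point identity gives
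$$D(z_n,z)\le\frac1n-\langle z_n-z,\nabla\psi_{\mathcal U}(z)-\nabla\psi_{\mathcal U}(z_0)\rangle.$$
So $z_n\to z$ in norm along the subsequence. Then $\delta\le c_n(z_n)-c_n(z)\to0$, a contradiction.

(d)⇒(a). By symmetry, suppose that $p_n\rightharpoonup p$ in $(E_1)_{\mathcal U}$ and $\nabla f_{\mathcal U}(p_n)\rightharpoonup\xi'\ne\nabla f_{\mathcal U}(p)$. Then $x'=(\nabla f_{\mathcal U})^{-1}(\xi')$ differs from $p$. Choose a functional $a$ of norm one with $\langle p-x',a\rangle=5\delta>0$.

Take bounded representatives $x'^j$ and norm-one representatives $a^j$. By uniform continuity, a single $\kappa>0$ satisfies the hypothesis of Lemma 3.5 for all $j$. Let $\rho>\sup_n\|p_n\|$. Suppose that a method achieves accuracy $\delta$ for this $\rho$ with $\nu$ calls.

Lemma 3.5 gives vectors $v_k^j$, which define $v_0,\dots,v_\nu\in(E_1)_{\mathcal U}$. For large $n$, the point $p_n$ satisfies (3.6) in the ultrapower with strict inequalities. So for some $j$ its representative $p_n^j$ satisfies (3.6) and has norm less than $\rho$. By Lemma 3.5 the method fails, a contradiction. □

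## 4. APPLICATION

### 4.1. The spaces $L_p$

The next lemma is close in spirit to Kalton's obstruction to renormings with property (M) [11].

**Lemma 4.1.** *Let $f$ be admissible on a space containing an isomorphic copy of $\ell_p(\ell_q)$, where $1<p,q<\infty$ and $p\ne q$. Then $\nabla f$ is weakly sequentially continuous on no ball.*

*Proof.* Suppose that it is so on a ball centered at $x$. Put $\phi(u)=D_f(x+u,x)$ for $u$ in the copy of $\ell_p(\ell_q)$, which we give its usual norm. There is $r>0$ such that, whenever $\|u\|,\|h_n\|\le r$ and $h_n\rightharpoonup0$,
$$\phi(u+h_n)-\phi(u)-\phi(h_n)=\int_0^1\langle u,\nabla f(x+su+h_n)-\nabla f(x+su)\rangle\,ds\to0. \tag{4.1}$$
By Lemma 2.1, there are $0<\alpha\le\beta$ with $\alpha\le\phi(u)\le\beta$ for $r/2\le\|u\|\le r$.

Let $0<t\le r$ and $m_s=\lfloor(r/t)^s\rfloor$ for $s\in\{p,q\}$. Suppose that $\{e_n\}$ is isometrically equivalent to the unit basis of $\ell_s$. A sum of $m_s$ distinct vectors $te_n$ has norm between $r/2$ and $r$. Choosing the summands successively and using (4.1), we see that every cluster value of $\phi(te_n)$ lies in $[\alpha/m_s,\beta/m_s]$.

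Apply this to each copy of $\ell_q$, and choose from each a basis vector $e$ with $\phi(te)\in[\alpha/(2m_q),2\beta/m_q]$. The chosen vectors form an $\ell_p$ basis. Hence $m_p/m_q$ stays between two positive constants as $t\to0$. This is impossible when $p\ne q$. □

**Corollary 4.1.** *Let $E_1=E_2=L_p[0,1]$ with $1<p<\infty$ and $p\ne2$, and let $f,g$ be any admissible functions. Then no method, even with exact calls, converges weakly to a solution on every simple problem.*

*Proof.* The space contains $\ell_p(\ell_2)$. By Lemma 4.1, neither gradient is weakly sequentially continuous on a ball. In particular, neither function is quadratic. Apply Theorem 3.1. □

### 4.2. The spaces $\ell_p$

**Corollary 4.2.** *Let $E_1=E_2=\ell_p$ and $f=g=\|\cdot\|^r/r$, where $1<p,r<\infty$ and $p\ne2$. If $r=p$, then Algorithm 3.1 converges strongly to a solution on every problem. If $r\ne p$, then no method converges weakly to a solution on every simple problem.*

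*Proof.* The map $J_px=(|x_i|^{p-1}\operatorname{sgn}x_i)_i$ is weakly continuous on balls, and $\nabla f(x)=\|x\|^{r-p}J_px$ for $x\ne0$. If $r=p$, use Lemma 3.1. If $r\ne p$, then for all $x\ne0$ and $\delta>0$,
$$\nabla f(x+\delta e_n)\rightharpoonup(\|x\|^p+\delta^p)^{(r-p)/p}J_px\ne\nabla f(x),$$
and Theorem 3.1 applies. □

In finite dimensions the obstruction becomes an exponential lower bound.

**Corollary 4.3.** *Let $1<p<\infty$ and $p\ne2$. There are $\rho,\delta,c>0$, depending only on $p$, with the following property. For $E_1=\ell_p^d$ and $f=\|\cdot\|^p/p$, a method that finds a $\delta$-solution of every simple problem with a solution of norm at most $\rho$ needs at least $(e^{cd}-3)/2$ calls in the worst case.*

*Proof.* We use the normalized counting measure, which gives an isometric space. Let $q=p/(p-1)$. Let $\xi$ have independent coordinates, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These coordinates have mean zero. The coordinates of $u=\nabla f^*(\xi)$ have mean $\mu=(2^{q-1}-2)/3\ne0$, and $\|u\|\le\rho:=2^{q-1}$.

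In Lemma 3.5 take $x'=0$, the constant vector $a=\operatorname{sgn}\mu$, $\delta=|\mu|/5$ and $\kappa=\delta^{p-1}$. Choose $M$ with $M^{1-p}\le\kappa/4$. The coordinates of $v_k$ that exceed $M$ in modulus contribute at most $\kappa/2$ to $|\langle v_k,\xi\rangle|$.

Hoeffding's inequality, applied to the remaining coordinates and to $\langle u,a\rangle$, shows that $u$ violates (3.6) with probability at most $(2\nu+3)e^{-cd}$. For a successful method this bound must be at least one. □

### 4.3. Spaces beyond 2-uniform convexity

**Corollary 4.4.** *Assume (A1)–(A2). If simple problems have bounded complexity, then $E_1$ and $E_2$ have type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$.*

*Proof.* Otherwise, by the Maurey–Pisier theorem [14], some $\ell_p$ with $p\ne2$ is finitely representable in one of the spaces. By superreflexivity, $1<p<\infty$. The ultrapower then contains $L_p[0,1]$, and hence $\ell_p(\ell_2)$. This contradicts Lemma 4.1 and Theorem 3.2. □

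**Corollary 4.5.** *There is a uniformly convex and uniformly smooth space $X$ with no equivalent 2-uniformly convex norm such that, for $E_1=E_2=X$ and $f=g=\frac12\|\cdot\|^2$, Algorithm 3.1 converges strongly to a solution on every problem and the class of all problems has bounded complexity.*

*Proof.* Let $X$ be the $\ell_2$-sum of the spaces $\ell_{p_n}^{k_n}$, where $3\ge p_n\downarrow2$ and $k_n^{1/2-1/p_n}\to\infty$. It is uniformly convex and uniformly smooth. It fails cotype 2, so it has no equivalent 2-uniformly convex norm.

The gradient $\nabla f$ acts separately on the finite-dimensional blocks. It is therefore weakly continuous on balls, and Lemma 3.1 applies.

Moreover, $X_{\mathcal U}=X\oplus_2H$, where $H$ consists of the classes of sequences that are weakly null along $\mathcal U$. Such sequences vanish asymptotically on any finite set of blocks. Since $p_n\to2$, the parallelogram law holds in $H$. Thus $\nabla f_{\mathcal U}$ is the direct sum of $\nabla f$ and a linear map, and Theorem 3.2 applies. □

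## 5. AN EXAMPLE

For a single-valued mapping, Definition 1.2(c) of [20] reads
$$\max\{D_f(Tx,p),D_f(p,Tx)\}\le D_f(x,p),\qquad p\in F(T). \tag{5.1}$$
This is stronger than being a right mapping. The following example shows that it still does not make the problem convex.

Let $H$ be a real Hilbert space and $E_1=H\oplus_2\mathbb R$. Define $f$ through its conjugate:
$$f^*(\xi,\tau)=\tfrac12\|\xi\|^2+\tfrac12\tau^2+\epsilon\,e^{-\|\xi\|^2}\sin\tau.$$
The last term has a bounded second derivative. So for small $\epsilon>0$, both $f$ and $f^*$ are strongly convex, as [20] requires.

Put $m(\xi)=\nabla f^*(\xi,0)=(\xi,\epsilon e^{-\|\xi\|^2})$. For $x=(u,s)$,
$$D_f(x,m(\xi))=f(x)+\tfrac12\|\xi\|^2-\langle u,\xi\rangle=D_f(x,m(u))+\tfrac12\|u-\xi\|^2. \tag{5.2}$$

Fix a unit vector $v\in H$. Let $P$ be the metric projection onto $[0,v]$, and put $T(u,s)=m(Pu)$. This is a Lipschitz retraction onto the compact set $m([0,v])$. For $\xi\in[0,v]$, (5.2) gives
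$$D_f(Tx,m(\xi))=D_f(m(\xi),Tx)=\tfrac12\|Pu-\xi\|^2\le D_f(x,m(\xi)).$$
So (5.1) holds, and $I-T$ is demiclosed at zero.

Let $E_2=E=\mathbb R$, $g(y)=y^2/2$, $G\equiv\epsilon/e$, $K=I$ and $S(u,s)=s$. Take $C=E_1$, $D=E_2$ and zero equilibrium data. The only solution is $(m(v),\epsilon/e)$.

Let $H=\mathbb R$. Since $f$ is even in $u$, both $\nabla f$ and $\nabla f^*$ preserve the axis $u=0$. So does $T$, and $S^*$ takes its values there. If Algorithm 3.1 of [20] is started and anchored on this axis, it stays there for every choice of parameters and misses the solution. Thus Theorem 3.1 of [20] fails with the definition as printed.

Now let $H$ be nonseparable. Run any method, answering every call of $T$ with $m(0)$. Then choose $v$ orthogonal to the $H$-components of all the calls and outputs. The answers are exact for this $v$, and the outputs do not converge weakly to the solution. So in this space no other algorithm can replace that of [20] under the printed definition.

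## 6. CONCLUSIONS

When both orders of the Bregman distance occur, weak continuity of the gradient governs what deterministic methods can do with admissible functions. Its piecewise form characterizes the existence of a robust convergent method, for non-quadratic functions on separable spaces of dimension at least two. Its ultrapower form characterizes bounded complexity.

Algorithms 3.1 and 3.2 solve nonconvex subproblems, so they establish solvability and are not proposed as practical schemes. Theorem 3.1 concerns convergence of the whole sequence and does not exclude convergent subsequences. Its necessity part leaves open the case in which one of the two functions is quadratic. For exact calls, it also leaves open the case of a gradient that is weakly continuous on some ball but not piecewise weakly continuous.
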